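\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Learning to Select-Rank with Nonparametric Position Effects:\\ Two Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online platform repeatedly selects $K$ of $N$ items, orders them, and observes the response to each. If every item can react to its position in an arbitrary way, ordering multiplies the regret of selection by $\sqrt K$. We determine how much heterogeneity can be allowed, with no parametric model, before this factor appears. We measure heterogeneity by the number $s$ of turning points in the difference between two items' position curves. For a fixed user population, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{NKT})$ if $s\le1$ and $\tilde\Theta(K\sqrt{NT})$ if $s\ge2$. The case $s=1$ includes item-specific decay rates and logistic responses with unknown position bias, where finding the best list is a matching problem rather than a sort. When responses are personalized and learned by a regression oracle with cumulative error $\cE$, the threshold moves: the optimal regret is $\tilde\Theta(\sqrt{NT\cE})$ if $s=0$ and $\tilde\Theta(\sqrt{NKT\cE})$ if $s\ge1$. Our algorithms run in polynomial time, and the lower bounds hold for $N\ge3K$ and sufficiently long horizons.
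\end{abstract}

\section{Introduction}

A platform that fills a page with videos or products decides both which items to show and where to put them. The second decision would be easy if all items lost attention at the same rate down the page. In practice some items are sought out wherever they appear, while others are noticed only at the top. The platform has to learn these differences from its own traffic.

\citet{wang24} formulate this task as the \emph{select-rank} bandit problem. In their model, a user with features $x\in\mathbb R^d$ responds to item $j$ in position $k$ with mean $A'(\alpha_jk+\beta_j^\top x)$, for a known link $A'$. By solving an optimistic bipartite matching in each round, they obtain regret $\tilde O(d\sqrt{NKT})$. The factor $\sqrt{NKT}$ is already necessary for selecting an unordered set \citep{lattimore18}. In this sense ordering is free in their model.

That model gives each item a single position parameter. At the other extreme, one can treat all $NK$ item--position pairs as unrelated, and the regret becomes $K\sqrt{NT}$. We ask whether ordering is free only because of the parametric form, or whether a qualitative condition on the position effects is enough.

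An effect shared by all items does not change the best list. It is therefore natural to place conditions on the \emph{difference} between the position curves of two items. Suppose that each such difference changes direction at most $s$ times. Even for $s=0$, the matrices satisfying this condition form a set of full dimension $NK$, so counting parameters gives no improvement. We find the optimal regret for every $s$, both with and without personalization (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Turning points & $s=0$ & $s=1$ & $s\ge2$\\
\midrule
Fixed population & $\sqrt{NKT}$ & $\sqrt{NKT}$ & $K\sqrt{NT}$\\
Personalized, oracle error $\cE$ & $\sqrt{NT\cE}$ & $\sqrt{NKT\cE}$ & $\sqrt{NKT\cE}$\\
\bottomrule
\end{tabular}
\caption{Optimal regret up to logarithmic factors, for $N\ge 3K$ and large $T$. The first column equals the cost of selection alone. The last equals the cost of ranking with no structure.}
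\label{tab}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item For a fixed population and $s\le1$, we give a polynomial-time algorithm with regret $\tilde O(\sqrt{NKT})$. In this class, the better relative order of two items can differ between the top and the bottom of the page.
\item For personalized responses and $s=0$, we give a polynomial-time reduction to online regression with regret $\tilde O(\sqrt{NT\cE})$. For a given oracle error, this is the bound for displaying a single item. It improves the general bound of \citet{qin26} by a factor $\sqrt K$ on this class.
\item We prove that both bounds are optimal up to logarithmic factors, and that in each setting one more turning point restores the whole factor $\sqrt K$.
\end{itemize}

\subsection{Related Works}

Ranking bandits with general click models avoid a parametric position effect, but they compare against the list sorted by attractiveness \citep{lattimore18,li19}. Item-specific position effects break this order, which is the starting point of \citet{wang24}. \citet{chen26} allow a free parameter for every item--position pair in a multinomial logit model, and find the minimax regret of that unstructured problem.

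Our problem is a combinatorial semi-bandit over matchings. General algorithms give regret $\tilde O(K\sqrt{NT})$ \citep{kale10,audibert14}. With contexts, \citet{qin26} extend the regression reduction of \citet{foster20} and obtain $\tilde O(\sqrt{AT\cE})$ for $A$ base arms, where $A=NK$ for ranking. To our knowledge, these are the best published bounds for the classes studied here. Matching bandits have also been studied under rank-one and low-rank assumptions \citep{sentenac21,tang26}. Our matrices can have full rank.

The case $s=0$ is the supermodular, or inverse Monge, condition with an unknown order on the rows. It is classical in the theory of assignment \citep{becker73,burkard96}. \citet{hutter20} show that estimating such matrices is a nonparametric problem. Our results say that optimizing them, and optimizing the larger class $s=1$, is possible at the parametric rate. Convex bandits show a similar gap between estimation and optimization \citep{agarwal11,bubeck15}.

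We borrow several general tools. These are phased elimination \citep{evendar06}, the entropy argument of totally corrective boosting \citep{warmuth06}, the use of online learning in place of a fixed-point computation \citep{zhang25}, and the lower-bound method of \citet{auer02}. The new ingredients are the structural results in Lemmas~\ref{lem:flat}, \ref{lem:rough} and~\ref{lem:design}, and the experiments on lists that exploit them.

\section{Problem Setup}

There are $N$ items, $K\le N$ positions and $T\ge2$ rounds. A \emph{cell} is an item--position pair $(j,k)$. We write a ranked list as a matrix $\sigma\in\{0,1\}^{N\times K}$ with exactly one $1$ in each column and at most one in each row. The convex hull of all lists is
\[
\cP=\Big\{p\ge0:\ \sum_jp_{jk}=1\text{ for all }k,\quad \sum_kp_{jk}\le1\text{ for all }j\Big\}.
\]
By the Birkhoff--von Neumann decomposition, every $p\in\cP$ is the mean of a random list that can be sampled in polynomial time. To \emph{play} $p$ is to display a fresh sample.

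In round $t$ the platform sees a context $X_t$, which may depend on the past, and displays a list $\sigma_t$. It observes an outcome $Y_{t,j,k}\in[0,1]$ for each displayed cell. Given the past, $X_t$ and $\sigma_t$, this outcome has mean $\mu_{jk}(X_t)$. Outcomes within a round may be arbitrarily dependent. The cumulative regret is
\[
R_T=\sum_{t=1}^T\Big(\max_\sigma\ip{\mu(X_t)}{\sigma}-\ip{\mu(X_t)}{\sigma_t}\Big).
\]
When the matrix $\mu$ is understood, $\Delta(p)=\max_\sigma\ip\mu\sigma-\ip\mu p$ is the \emph{gap} of $p$.

\subsection{User Satisfaction Model}

The row $\mu_j=(\mu_{j1},\dots,\mu_{jK})$ is the \emph{position curve} of item $j$.

\begin{definition}[Turning points]
A function on $[K]=\{1,\dots,K\}$ has at most $s$ \emph{turning points} if there are $1=k_0\le\dots\le k_{s+1}=K$ such that it is weakly monotone on each interval $[k_a,k_{a+1}]$. The class $\cM_s$ consists of all $\mu\in[0,1]^{N\times K}$ such that $\mu_i-\mu_j$ has at most $s$ turning points for every pair of items $i,j$.
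\end{definition}

Adding an arbitrary item effect $u_j$ or an arbitrary common position effect $v_k$ does not change the number of turning points.

We consider two settings. In the \emph{fixed population} setting, $\mu(x)=\mu$ is one unknown matrix. In the \emph{personalized} setting, $\mu(x)$ is an unknown function of the context, and the platform has a regression oracle.

\begin{assumption}[Regression oracle]\label{ass:oracle}
Given the past and $X_t$, the oracle returns a prediction $\hat\mu_t\in[0,1]^{N\times K}$. However the lists are chosen,
\[
\E\sum_{t=1}^T\sum_{j,k}\sigma_{t,jk}\big(\hat\mu_{t,jk}-\mu_{jk}(X_t)\big)^2\le\cE,
\]
where $\cE\in[1,KT]$ is known.
\end{assumption}

An online regression algorithm with square-loss regret $\cE$, against a class containing $\mu(\cdot)$, satisfies this assumption. The predictions need not obey any shape constraint.

\subsection{Examples}

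In the first two examples, $z_1\le\dots\le z_K$ is an unknown measure of how deep each position is.

\begin{example}[Watchtime]
Let $\mu_{jk}=a_je^{-\alpha_jz_k}$, so that each item has its own decay rate. Taking $z_k=k$ gives the position model of \citet{wang24} with an exponential link, and $z_k=\log k$ gives power laws. The derivative of $ae^{-\alpha z}-a'e^{-\alpha'z}$ changes sign at most once, so $\mu\in\cM_1$.
\end{example}

\begin{example}[Revenue]
Let $\mu_{jk}=a_jF(b_j-z_k)$. Here $a_j>0$ is a price and $F$ is an unknown distribution function with a positive log-concave density, such as the logistic or normal. The ratio $F'(b_i-z)/F'(b_j-z)$ is monotone in $z$, so again $\mu\in\cM_1$. In general, neither this example nor the previous one lies in $\cM_0$.
\end{example}

\begin{example}[Personalized clicks]
Let $\mu_{jk}(x)=b_j(x)+a_j(x)\chi_k(x)$, where $\chi_k(x)$ is monotone in $k$ and the functions are otherwise arbitrary. Then $\mu(x)\in\cM_0$ for every $x$. This covers position-based models with user-specific examination probabilities, and the model of \citet{wang24} with the identity link. Which of two items is more sensitive to position may vary across users.
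\end{example}

\paragraph{Notation.}
Throughout, $\ell=\lceil C_0\log(NT)\rceil$ for a sufficiently large absolute constant $C_0$. For a nonnegative array $y$, the \emph{mass} $y(A)$ is its sum over $A$, and $y_j(J)$ is the mass of row $j$ on the positions $J$. We write $\osc$ for maximum minus minimum, with a subscript showing the variable or range, and $\otimes$ for the outer product. Halving $[K]$ recursively gives the \emph{dyadic intervals}, in $D=\lceil\log_2K\rceil+1$ generations. A \emph{box} is a product of a set of items and a set of positions.

\section{Adaptive Learning-to-Rank Algorithms}

If a group of items has nearly parallel curves on a range of positions, then $\mu_{jk}\approx u_j+v_k$ on the corresponding box. We call such a box \emph{flat}. Shuffling the items inside a flat box costs little. It also reveals the whole box, since only row and column averages are needed. Both algorithms are built on this observation.

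\subsection{Elimination over Fractional Lists}

For a fixed population, we maintain a polytope $\cQ\subseteq\cP$ that contains an optimal list and whose points all have gap at most $\rho$. Each phase halves $\rho$. Within a phase, a subroutine returns cells together with estimates of accuracy roughly $h$. We call it until no point of $\cQ$ has much mass on the remaining cells.

\begin{algo}[Elimination Ranking]\label{alg:main}
Start with $\cQ=\cP$ and $\rho=K$. Stop whenever $T$ rounds have been played.
\begin{enumerate}[itemsep=2pt]
\item While $\rho\ge\rho_{\min}:=\ell^{12}\sqrt{NK/T}$, run the following \emph{phase}, with $n=\lceil\log_2(\ell K/\rho)\rceil$.
\begin{enumerate}
\item For each \emph{level} $h=2^{-1},\dots,2^{-n}$, set $M=\rho/(\ell h)$ and $A_h=\emptyset$. Repeat the next step at most $\ell^5$ times, stopping if its constraints are infeasible.

Maximize the entropy of $y/M$, up to an additive error $\ell^{-4}$, over pairs $(p,y)$ with
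\begin{equation}\label{eq:feas}
p\in\cQ,\qquad 0\le y\le p,\qquad \textstyle\sum_{j,k}y_{jk}=M,\qquad y(A_h)=0.
\end{equation}
Call Algorithm~\ref{alg:cert} on $(p,y,h,\rho)$ and add the returned cells to $A_h$.
\item For each cell, let $\hat\mu_{jk}$ be an estimate from the smallest level at which the cell was returned. Set $\hat\mu_{jk}=1/2$ if it was never returned.
\item Keep in $\cQ$ only the points $p$ with $\ip{\hat\mu}{p}\ge\max_{p'\in\cQ}\ip{\hat\mu}{p'}-\rho/4$. Halve $\rho$.
\end{enumerate}
\item Play any point of $\cQ$ in the remaining rounds.
\end{enumerate}
\end{algo}

\subsection{Certifying Flat Boxes}

Fix $0\le y\le p$ with total mass $M$. The subroutine uses four constructions.

\paragraph{Pieces.}
A dyadic interval $J$ is \emph{light} for item $j$ if it is a singleton or $y_j(J)\le y_j([K])/\ell^3$. The maximal light intervals are the \emph{pieces} of $j$. Let $S_J$ be the set of items that have $J$ as a piece. The boxes $S_J\times J$ partition the cells. Each generation has at most $\ell^3$ intervals that are not light for $j$, so $j$ has at most $2D\ell^3\le\ell^4$ pieces.

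\paragraph{Cores.}
Let $r_0=M/(N\ell^5)$ and $c_0=M/(K\ell^2)$. The \emph{core} of a box is obtained by repeatedly deleting a row whose $y$-mass in the current box is below $r_0$, or a column whose $y$-mass is below $c_0$. It is the largest sub-box in which all rows and columns meet these thresholds.

\paragraph{Shuffles.}
Suppose that we hold boxes $B_J\subseteq S_J\times J$. Let $r^J$, $c^J$ and $Z^J$ be the row sums, column sums and total of $y$ on $B_J$. We drop the superscript when $J$ is fixed. The \emph{shuffle} of $p$ is
\begin{equation}\label{eq:shuffle}
q=p+\sum_{J:\,B_J\ne\emptyset}\Big(\frac{r^J\otimes c^J}{Z^J}-y\mathbf 1_{B_J}\Big).
\end{equation}
It is nonnegative and has the same row and column sums as $p$, so $q\in\cP$.

\paragraph{Probes.}
Lay the columns of a box along $[0,Z]$, in order, as segments of lengths $c_k$. Cut $[0,Z]$ into $\Lambda$ equal blocks. For $a\in[\Lambda]$, the \emph{probe} $\kappa^a$ is the distribution of the column that covers a uniform point of block $a$.

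\medskip
All estimates below are the importance-weighted averages of Lemma~\ref{lem:ips}.

\begin{algo}[Subroutine: Certify]\label{alg:cert}
The input is $(p,y,h,\rho)$.
\begin{enumerate}[itemsep=2pt]
\item For each $J$, let $B_J$ be the core of $S_J\times J$. If it is nonempty, draw a \emph{pivot} $i_J\in S_J$, choosing $i$ with probability proportional to $y_i(J)$. Whenever the pivot is not a row of $B_J$, now or later, set $B_J=\emptyset$.
\item For $\eps=1,\frac12,\dots,\frac h{256}$, run the following \emph{stage}, with $\Lambda=\lceil\ell^9K\eps/\rho\rceil$ probes in each box.
\begin{enumerate}
\item Play the shuffle for $\lceil\ell\Lambda/(r_0\eps^2)\rceil$ rounds. In every box, form an estimate $\hat m_{ja}$ of $\ip{\kappa^a}{\mu_j}$ for each row $j$ and probe $a$.
\item Delete from $B_J$ each row $j$ with $\osc_a(\hat m_{ja}-\hat m_{i_Ja})>6\eps$. Replace $B_J$ by its core.
\end{enumerate}
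\item With $\eps=h/256$, play the shuffle for $\lceil\ell/(r_0\eps^2)\rceil$ more rounds. In every box, form estimates $\hat u_j$ of $\sum_kc_k\mu_{jk}/Z$ and $\hat v_k$ of $\sum_jr_j\mu_{jk}/Z$. Return all cells of the boxes, with estimates $\hat u_j+\hat v_k-\sum_ir_i\hat u_i/Z$.
\end{enumerate}
\end{algo}

\subsection{Personalized Ranking via Upper Bounds}\label{sec:design}

With personalization a matrix may never recur, so we cannot test boxes. For $\cM_0$ we instead construct upper bounds that are valid without testing. Fix $p\in\cP$ with all entries at least $p_0=1/(NKT)$. For $1\le b<K$, let
\[
m_j(b)=\min\{p_j([1,b]),\ p_j([b+1,K])\}.
\]
A dyadic interval $I$ is \emph{thin} for $j$ if $p_j(I)\le m_j(b)/8$ whenever $b,b+1\in I$. Singletons are thin. Let $V_I$ be the set of items for which $I$ is a maximal thin interval. The boxes $V_I\times I$ partition the cells.

Fix $I$ with $V_I\ne\emptyset$, and let $c_k=\sum_{j\in V_I}p_{jk}$ for $k\in I$. Split $I$ into maximal \emph{runs} on which both
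\[
\Big\lfloor\log_2\sum_{k'\in I,\,k'\le k}c_{k'}\Big\rfloor
\qquad\text{and}\qquad
\Big\lfloor\log_2\sum_{k'\in I,\,k'\ge k}c_{k'}\Big\rfloor
\]
are constant in $k$. There are $O(\log(NT))$ runs. For a run $J$, put $r_j=p_j(J)$ for $j\in V_I$, and $Z=\sum_jr_j$. Let $\kappa^-,\kappa^0,\kappa^+$ be the distributions proportional to $c$ on $\{k\le\min J\}$, on $J$ and on $\{k\ge\max J\}$, respectively. By the definition of a run, $Z\kappa^\pm\le2c$.

On $V_I\times I$, the matrix
\begin{equation}\label{eq:design}
\frac1\ell\sum_{\text{runs }J}r\otimes(\kappa^-+\kappa^0+\kappa^+)
\end{equation}
therefore has row and column sums no larger than those of $p$. Add the outer product of the row and column deficits, divided by their common total. Doing this for every $I$ gives a point $q\in\cP$ with the same row and column sums as $p$ on each box $V_I\times I$.

Finally, for a cell $(j,k)\in V_I\times J$ and any matrix $\mu$, define
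\[
\Gamma_{jk}(\mu)=\sum_{i\in V_I}\frac{r_i}Z\Big(\mu_{ik}+\max_{\pm}\ip{\kappa^\pm}{\mu_j-\mu_i}\Big),
\qquad
w_{jk}=\frac1{c_k}+\frac1{r_j}+\frac{|J|}Z.
\]
The upper bound $\Gamma$ and the bonus $w$ depend on $p$. We would like $p$ to be optimal for its own upper bound, and an inner loop of gradient ascent achieves this on average.

\begin{algo}[Personalized Ranking]\label{alg:pers}
Let $\gamma=\ell\sqrt{NT/\cE}$. In round $t$, obtain $\hat\mu_t$ from the oracle and proceed as follows.
\begin{enumerate}[itemsep=2pt]
\item Run $L$ steps of projected online gradient ascent on $\cP$. At the iterate $\pi^a$, set $p^a_{jk}=(1-\frac1{KT})\pi^a_{jk}+p_0$. Construct $q^a,\Gamma^a,w^a$ from $p^a$, and use the gradient $g^a=\Gamma^a(\hat\mu_t)+w^a/\gamma$.
\item Play $\frac1L\sum_aq^a$ and pass the outcomes to the oracle.
\end{enumerate}
\end{algo}

The entries of $g^a$ are at most $2+3NKT$ in absolute value. By Lemma~\ref{lem:ogd}, we can fix $L$ polynomial in $N$ and $T$ such that
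\begin{equation}\label{eq:ogd}
\frac1L\sum_{a=1}^L\ip{g^a}{\pi-\pi^a}\le\frac1T\qquad\text{for all }\pi\in\cP.
\end{equation}

\section{Main Results on Cumulative Regret}

\begin{theorem}[Fixed population]\label{thm:fixed}
For every $\mu\in\cM_1$, Algorithm~\ref{alg:main} runs in time polynomial in $N$ and $T$ and satisfies
\[
\E R_T=O\big(\sqrt{NKT}\,\log^{12}(NT)\big).
\]
\end{theorem}

\begin{theorem}[Personalized responses]\label{thm:pers}
Suppose that $\mu(x)\in\cM_0$ for every $x$ and that Assumption~\ref{ass:oracle} holds. Algorithm~\ref{alg:pers} makes one oracle call per round, runs in time polynomial in $N$ and $T$, and satisfies
\[
\E R_T=O\big(\sqrt{NT\cE}\,\log^2(NT)\big).
\]
\end{theorem}

\begin{theorem}[Both thresholds are sharp]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $N\ge3K$, even with independent Bernoulli outcomes.
\begin{enumerate}[label=(\alph*)]
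\item Let $T\ge N$. Every algorithm has $\E R_T\ge c\sqrt{NKT}$ on some fixed $\mu\in\cM_0$, and $\E R_T\ge cK\sqrt{NT}$ on some fixed $\mu\in\cM_2$.
\item Let $\lambda=\log(3NKT)$ and $\lambda\le\cE\le T/(NK)$. For each $s\in\{0,1\}$ there are a class of $\cM_s$-valued functions and a context sequence, together with an oracle satisfying Assumption~\ref{ass:oracle} for the whole class, such that every algorithm has
\[
\E R_T\ge c\sqrt{NK^sT\cE/\lambda}
\]
on some function in the class.
\end{enumerate}
\end{theorem}

The hard instances in $\cM_0$ have no position effects at all, so Theorems~\ref{thm:fixed} and~\ref{thm:pers} match the cost of selection alone. The first bound in (a) is essentially that of \citet{lattimore18}, and we include it because the same argument gives all four. The remaining upper bounds in Table~\ref{tab} are the general ones of \citet{audibert14} and \citet{qin26}; see also Remark~\ref{rem:generic}.

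\begin{remark}[User segments]
Suppose that there are $d$ observed user segments, each with its own matrix in $\cM_1$. Run one copy of Algorithm~\ref{alg:main} per segment, with $\rho_{\min}$ multiplied by $\sqrt d$. The proof of Theorem~\ref{thm:fixed} then gives regret $\tilde O(\sqrt{dNKT})$. For one-hot contexts, the dependence on $N$, $K$ and $T$ found by \citet{wang24} therefore holds without a known link or a known position scale.
\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:fixed}}

The proof has three steps. The first shows that any part of a near-optimal fractional list has substantial mass in flat boxes.

\begin{lemma}[Flat boxes exist]\label{lem:flat}
Let $\mu\in\cM_1$ and $\Delta(p)\le\rho$. Let $0\le y\le p$ have total mass $M=\rho/(\ell h)$. Then there are sets $F_J\subseteq S_J$ such that
\[
\osc_J(\mu_i-\mu_j)\le\frac{2h}\ell\quad\text{for all }i,j\in F_J,
\qquad\text{and}\qquad
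\sum_Jy(F_J\times J)\ge\frac{4M}\ell.
\]
\end{lemma}

A box that looks flat to the probes may still hide a narrow peak. The second step shows that the hidden peaks of all the items are confined to a small common set of positions. This is the step that fails for $s=2$.

\begin{lemma}[Hidden peaks share their positions]\label{lem:rough}
Let $\mu\in\cM_1$. Consider a set of columns with positive weights $c_k$ of total $Z$, and its probes $\kappa^1,\dots,\kappa^\Lambda$. Let $S$ be a nonempty set of items with $\osc_a\ip{\kappa^a}{\mu_i-\mu_j}\le\delta$ for all $i,j\in S$. Then there is a set of \emph{rough} columns, of weight at most $12Z/\Lambda$, such that any two other columns $k,k'$ satisfy
\[
\osc_{j\in S}(\mu_{jk}-\mu_{jk'})\le6\delta.
\]
\end{lemma}

A list uses each position once, so errors confined to a few positions have a small effect on every list. The two lemmas give the following guarantee for the subroutine. We call an execution \emph{accurate} if all of its estimates $\hat m_{ja},\hat u_j,\hat v_k$ are within the current $\eps$ of their targets.

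\begin{lemma}[One call]\label{lem:cert}
Consider a call of Algorithm~\ref{alg:cert} made by Algorithm~\ref{alg:main}, with $\mu\in\cM_1$ and $\Delta(p)\le\rho$. There is an event determined by the pivots, called \emph{lucky}, that has probability at least $2/\ell^2$ and for which the following holds. If the execution is accurate, then:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item each returned estimate of a cell $(j,k)$ has error at most $h+\xi_k$, for some $\xi_k\ge0$ with $\sum_k\xi_k\le2\rho/\ell^6$;
\item the gaps of the points played sum to $O(\ell^{17}NK/\rho)$;
\item if the call is lucky, the returned cells have $y$-mass at least $2M/\ell^2$.
\end{enumerate}
\end{lemma}

The third step bounds the number of calls. Each lucky call lowers the maximum entropy in \eqref{eq:feas} by $\ell^{-2}$, so polylogarithmically many calls complete a phase. A phase thus costs $\tilde O(NK/\rho)$, and balancing this against $T\rho$ gives the theorem. The full proof is in Appendix~\ref{app:fixed}.

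\subsection{Proof sketch of Theorem~\ref{thm:pers}}

The construction of Section~\ref{sec:design} is cheap to explore and nearly tight on $p$. Its bonus has mean $\tilde O(N)$ under $p$, compared with $NK$ for the usual bonus $1/p_{jk}$.

\begin{lemma}\label{lem:design}
Let $p\in\cP$ have entries at least $p_0$, and let $\mu\in\cM_0$. Then:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Delta(q)\le2\Delta(p)$;
\item $\Gamma(\mu)\ge\mu$ entrywise, and $\ip p{\Gamma(\mu)-\mu}\le\Delta(p)/4$;
\item $\ip pw\le N\ell^3$;
\item for every matrix $\hat\mu$, every $\pi\in\cP$ and every $\gamma>0$, with entrywise absolute values and squares,
\[
\ip\pi{|\Gamma(\hat\mu)-\Gamma(\mu)|}\le\ip\pi w/\gamma+\gamma\ell\ip q{(\hat\mu-\mu)^2}.
\]
\end{enumerate}
\end{lemma}

The bias in (ii) is a small multiple of the gap itself, so it can be absorbed into the left side of the regret inequality. The bonus and the oracle error remain, and $\gamma$ balances them. Appendix~\ref{app:pers} gives the details.

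\section{Discussion}

The results concern rates. The logarithmic factors are large, especially in Theorem~\ref{thm:fixed}, and we have run no experiments. We assume additive rewards, a known order of the positions, and no interference between displayed items. Our classes do not contain every parametric model. For example, a logistic link with item-specific slopes can produce more than one turning point, and there the analysis of \citet{wang24} is still needed. Theorem~\ref{thm:lower} shows that a bound on turning points alone cannot cover that case.

\appendix

\section{Technical Proofs for a Fixed Population}\label{app:fixed}

Call a function \emph{peaked} if it is first nondecreasing and then nonincreasing, where either part may be trivial. If $f$ has at most one turning point, then $f$ or $-f$ is peaked. The superlevel sets of a peaked function are intervals, and its minimum over any interval is attained at an endpoint.

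\subsection{Proof of Lemma~\ref{lem:flat}}

\emph{Cheap cells.}
By linear programming duality, there are $u_j\ge0$ and $v_k$ such that
\[
\nu_{jk}:=u_j+v_k-\mu_{jk}\ge0
\qquad\text{and}\qquad
\sum_ju_j+\sum_kv_k=\max_\sigma\ip\mu\sigma.
\]
Hence $\ip\nu y\le\ip\nu p\le\Delta(p)\le\rho$. Put $\theta=4\rho/M=4\ell h$ and call a cell \emph{cheap} if $\nu_{jk}\le\theta$. By Markov's inequality, the cheap cells have $y$-mass at least $3M/4$.

For each item $j$ with a cheap cell, let $H_j$ be the smallest interval containing its cheap positions. Partition $H_j$ into its maximal dyadic subintervals, of which there are at most $2D$. Let $W_I$ be the set of items whose partition contains $I$. Give $j\in W_I$ a weight equal to the $y$-mass of its cheap cells in $I$.

\emph{A reference item for each interval.}
Say that $i$ \emph{dominates} $j$ if $\mu_i-\mu_j$ is peaked. In every pair, one item dominates the other. Two independent items drawn from $W_I$ in proportion to their weights are exchangeable, so the first dominates the second with probability at least $1/2$. Thus some $i(I)\in W_I$ dominates at least half of the weight in $W_I$.

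Call a pair $(j,I)$ \emph{covered} if $j\in W_I$ and $i(I)$ dominates $j$. The covered pairs have total weight at least $3M/8$.

\emph{Most pieces are parallel to the reference.}
Fix a covered pair $(j,I)$ and write $i=i(I)$. The function $f=\nu_j-\nu_i$ differs from $\mu_i-\mu_j$ by a constant, so it is peaked. Both endpoints of $H_i$ are cheap for $i$. Hence $f\ge-\theta$ at these endpoints, and therefore on all of $H_i\supseteq I$. Also $f\le\theta$ at every position that is cheap for $j$.

Call a piece $J\subseteq I$ of $j$ \emph{good} if $\osc_Jf\le h/\ell$. Consider a piece of $j$ that contains a cheap position in $I$ and is not good. It is of one of three kinds.
\begin{itemize}[itemsep=1pt]
\item It strictly contains $I$. There is at most one such piece.
\item It lies in $I$ and meets both the interval $\{f>\theta\}$ and its complement. There are at most two such pieces.
\item It lies in $I\cap\{f\le\theta\}$. The function $\min\{f,\theta\}$ is peaked and takes values in $[-\theta,\theta]$ on $I$, so its total variation there is at most $4\theta$. There are thus at most $4\theta\ell/h=16\ell^2$ such pieces.
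\end{itemize}
None of these pieces is a singleton, so each has mass at most $y_j([K])/\ell^3$. Summing over all covered pairs, the good pieces have total mass at least
\[
\frac{3M}8-\frac{2D(16\ell^2+3)M}{\ell^3}\ge\frac M4.
\]

For $J\subseteq I$, let $F_{I,J}$ be the set of items $j$ such that $(j,I)$ is covered and $J$ is a good piece for it. Any two members of $F_{I,J}$ have the same reference $i(I)$, so their difference oscillates by at most $2h/\ell$ on $J$. Each $J$ lies in at most $D$ dyadic intervals $I$. Let $F_J$ be the set $F_{I,J}$ that maximizes $y(F_{I,J}\times J)$. Then $\sum_Jy(F_J\times J)\ge M/(4D)\ge4M/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:rough}}

Subtract the constant $\ip{\kappa^1}{\mu_j}$ from each row $j\in S$. This changes neither the turning points, nor the hypothesis, nor the conclusion. We now have
\begin{equation}\label{eq:probe}
|\ip{\kappa^a}{\mu_i-\mu_j}|\le\delta\qquad\text{for all }a\text{ and all }i,j\in S.
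\end{equation}
Declare column $k$ rough if $\osc_{j\in S}\mu_{jk}>3\delta$. The bound $6\delta$ for the other columns is immediate. It remains to bound the weight of the rough ones.

\emph{Two rough columns have a common witness.}
Let $k\ne k'$ be rough. We claim that some pair of items differs by more than $\delta$ in both columns. Choose $i_1,i_2$ that differ by more than $3\delta$ at $k$, and $j_1,j_2$ that differ by more than $3\delta$ at $k'$. If neither pair proves the claim, then $i_1,i_2$ are within $\delta$ at $k'$, and $j_1,j_2$ are within $\delta$ at $k$. By the triangle inequality, one of $i_1,i_2$ is more than $\delta$ from both $j_1$ and $j_2$ at $k$. Likewise, one of $j_1,j_2$ is more than $\delta$ from both $i_1$ and $i_2$ at $k'$. These two items prove the claim.

\emph{Interior rough columns are close together.}
Call a column \emph{interior} if its segment overlaps neither the first nor the last block. Suppose that $k<k'$ are interior rough columns with a whole block between their segments. Let $f=\mu_i-\mu_j$ for a common witness, ordered so that $f(k)>\delta$. By \eqref{eq:probe}, the first probe has a column $k_1<k$ in its support with $f(k_1)\le\delta$.
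\begin{itemize}[itemsep=1pt]
\item If $f(k')>\delta$, the intermediate probe has a column $k_2\in(k,k')$ with $f(k_2)\le\delta$. Then $f(k_1)<f(k)>f(k_2)<f(k')$.
\item If $f(k')<-\delta$, the last probe has a column $k_3>k'$ with $f(k_3)\ge-\delta$. Then $f(k_1)<f(k)>f(k')<f(k_3)$.
\end{itemize}
In both cases $f$ has at least two turning points, which is a contradiction.

Let $\beta=Z/\Lambda$ be the block length. By \eqref{eq:probe}, the segment of a rough column cannot contain a whole block, so its length is below $2\beta$. The rough columns that overlap the first or last block therefore have weight at most $6\beta$. The first and last interior rough columns are separated by less than $2\beta$, so the interior rough columns also have weight at most $6\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

In any call we have $M\le K$ and $1/h\le2\ell K/\rho_{\min}\le T$. The number of stages is thus at most $\log_2T+9\le\ell/2880$. Assume that the execution is accurate.

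\emph{The boxes are nearly flat.}
Fix $J$. A row that passes the test in stage $\eps$ has $\osc_a\ip{\kappa^a}{\mu_j-\mu_{i_J}}\le10\eps$. So Lemma~\ref{lem:rough} applies to the surviving rows with $\delta=20\eps$, and it defines the rough columns of that stage.

For a column $k$ of $B_J$, set $\zeta_k=240\eps'$ if $\eps'$ is the first completed stage in which $k$ was rough. Set $\zeta_k=0$ if there is no such stage. We claim that after stage $\eps$, any two columns of $B_J$ satisfy
\[
\osc_j(\mu_{jk}-\mu_{jk'})\le\max\{\zeta_k,\zeta_{k'},120\eps\},
\]
where $j$ ranges over the rows of $B_J$. If neither column has been rough, this is Lemma~\ref{lem:rough}. Otherwise, let $\eps'$ be the first stage in which one of them was rough. If $\eps'=1$, the left side is trivially at most $2$. If $\eps'<1$, neither was rough in stage $2\eps'$. Since rows are only deleted, the left side is then at most $240\eps'$. This proves the claim. It also holds before the first stage, with $\eps=2$.

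Take $k'$ to be a column of $B_J$ with the smallest $\zeta_{k'}$. The claim gives a representation
\begin{equation}\label{eq:add}
\mu_{jk}=a_j+b_k+e_{jk},\qquad|e_{jk}|\le\zeta_k/2+60\eps\qquad\text{on }B_J,
\end{equation}
with $a_j=\mu_{jk'}$. The column sums $c^J_k$ only decrease during the call, and $\sum_JZ^J\le M$. The weight bound of Lemma~\ref{lem:rough} therefore gives, at all times,
\begin{equation}\label{eq:zeta}
\sum_J\sum_kc^J_k\zeta^J_k\le\sum_{\text{stages}}240\eps\cdot\frac{12M}\Lambda\le\frac{M\rho}{\ell^8K}.
\end{equation}

\emph{Part (i).}
With exact averages, the formula in step 3 reproduces $a_j+b_k$. By \eqref{eq:add} and accuracy, the returned estimate has error at most
\[
3\eps+240\eps+\zeta_k+\bar\zeta,\qquad\text{where }\bar\zeta=\sum_kc_k\zeta_k/Z\text{ and }\eps=h/256.
\]
Let $\xi_k$ be the sum of $\zeta_k+\bar\zeta$ over the final boxes that contain column $k$. Every column of a core has $c_k\ge c_0$. By \eqref{eq:zeta},
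\[
\sum_k\xi_k\le\frac1{c_0}\sum_J\sum_kc_k^J(\zeta_k^J+\bar\zeta^J)
=\frac2{c_0}\sum_J\sum_kc^J_k\zeta^J_k\le\frac{2\rho}{\ell^6}.
\]

\emph{Part (ii).}
Each summand in \eqref{eq:shuffle} has zero row and column sums. During stage $\eps$, the representation \eqref{eq:add} holds with $2\eps$ in place of $\eps$. Hence
\[
\Delta(q)\le\rho+\sum_J\sum_kc^J_k(\zeta^J_k+240\eps)\le2\rho+240\eps M=O(\ell\eps M),
\]
where we used $\rho=\ell hM\le256\ell\eps M$. This inequality and $M\le K$ also give $\Lambda\le2\ell^9K\eps/\rho$. The stage therefore lasts at most $4\ell^{15}NK/(\rho\eps M)$ rounds and costs $O(\ell^{16}NK/\rho)$. Step 3 obeys the same bound. Summing over the stages proves (ii).

\emph{Part (iii).}
Let $G_J$ be the core of the box $F_J\times J$ from Lemma~\ref{lem:flat}. In forming all these cores we delete at most $N\ell^4$ rows and $KD$ columns. So
\[
\sum_Jy(G_J)\ge4M/\ell-N\ell^4r_0-KDc_0\ge2M/\ell.
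\]
Suppose that the pivot $i_J$ is a row of $G_J$. In each stage, the test statistic of a row of $G_J$ is at most $2h/\ell+4\eps\le6\eps$. Since $G_J$ meets the core thresholds on its own, induction over the stages gives $G_J\subseteq B_J$ throughout.

Let $U$ be the sum of $y(G_J)$ over those $J$ whose pivot is a row of $G_J$. By the Cauchy--Schwarz inequality,
\[
\E U\ge\sum_{J:\,G_J\neq\emptyset}\frac{y(G_J)^2}{y(S_J\times J)}\ge\frac{(2M/\ell)^2}M=\frac{4M}{\ell^2}.
\]
Since $U\le M$, the event $U\ge2M/\ell^2$ has probability at least $2/\ell^2$. This is the lucky event. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Gaps are nonnegative, so it suffices to analyze the process in which all phases are completed, even beyond round $T$. There are $O(\log T)$ phases, and each has $n\le\log_2T$ levels. Say that a \emph{failure} occurs if an execution of Algorithm~\ref{alg:cert} is inaccurate, or if a level ends while \eqref{eq:feas} is still feasible.

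\emph{The invariant.}
We show that, until the first failure, each phase starts with a set $\cQ$ that contains a fixed optimal list and has all gaps at most $\rho$. This holds initially.

Consider a phase with no failure. Let $W_{jk}$ be the smallest level at which $(j,k)$ was returned, or $1$ if there is none. Infeasibility of \eqref{eq:feas} means that every $p\in\cQ$ has mass less than $\rho/(\ell h)$ outside $A_h$. A cell with $W_{jk}=2h$ lies outside $A_h$, so
\[
\ip pW\le K2^{-n}+\sum_h2h\cdot\frac\rho{\ell h}\le\frac{(2n+1)\rho}\ell.
\]
The phase makes at most $n\ell^5$ calls, and each column of $p$ sums to one. By Lemma~\ref{lem:cert}(i),
\[
|\ip{\hat\mu-\mu}p|\le\ip pW+n\ell^5\cdot\frac{2\rho}{\ell^6}\le\frac{(4n+1)\rho}\ell\le\frac\rho8
\qquad\text{for all }p\in\cQ.
\]
Step 1(c) therefore keeps the optimal list, and every point that it keeps has gap at most $\rho/2$.

\emph{Inaccuracy is unlikely.}
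The probes of a box average to $c/Z$. Thus the shuffle satisfies $q_{jk}\ge r_jc_k/Z\ge(r_0/\Lambda)\kappa^a_k$ on the box. By Lemma~\ref{lem:ips}, each probe estimate is inaccurate with conditional probability at most $2e^{-\ell/3}$. The same holds in step 3, because $r_j,c_k\ge r_0$. The total number of estimates is bounded by a fixed polynomial in $N$, $T$ and $\ell$.

\emph{Levels finish.}
Fix a level. The distributions $y/M$ that are feasible in \eqref{eq:feas} form a compact convex set, which shrinks as $A_h$ grows. Let $y^*$ be its maximum-entropy element before a call. By Lemma~\ref{lem:ent} and Pinsker's inequality, the chosen $y/M$ is within $\ell^{-2}$ of $y^*$ in total variation.

An accurate lucky call therefore returns cells of $y^*$-probability at least $\ell^{-2}$. Any distribution $y'$ that remains feasible vanishes on these cells, so
\[
\mathrm{KL}(y'\,\|\,y^*)\ge-\log(1-\ell^{-2})\ge\ell^{-2}.
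\]
By Lemma~\ref{lem:ent}, the maximum entropy drops by at least $\ell^{-2}$. It starts at no more than $\log(NK)$, so $\ell^3$ such calls make \eqref{eq:feas} infeasible. Before the first failure, each call is lucky with conditional probability at least $2/\ell^2$. By a Chernoff bound, the probability that the first failure is caused by exhausting the $\ell^5$ calls of this level is at most $e^{-\ell^3/4}$.

\emph{Conclusion.}
For large $C_0$, a union bound shows that a failure has probability at most $1/(KT)$. Without a failure, Lemma~\ref{lem:cert}(ii) bounds the sum of the gaps in a phase by $O(\ell^{23}NK/\rho)$. After the last phase, every gap is below $\rho_{\min}$. The expected regret equals the expected sum of the gaps of the points played, so
\[
\E R_T\le O\big(\ell^{23}NK/\rho_{\min}\big)+T\rho_{\min}+1=O\big(\ell^{12}\sqrt{NKT}\big).
\]
Finally, $\cQ$ is $\cP$ with one extra linear constraint per phase. Each optimization is a linear program or an approximate concave maximization over an explicit polytope, so the running time is polynomial. \qed

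\section{Technical Proofs for Personalized Responses}\label{app:pers}

\subsection{Proof of Lemma~\ref{lem:design}}

\emph{A small gap forces nearly parallel curves.}
Relabel the items so that $\mu_{jK}-\mu_{j1}$ is nondecreasing in $j$. All pairwise differences are monotone, so the increments $\delta_j(b)=\mu_{j,b+1}-\mu_{jb}$ are then nondecreasing in $j$ for every $b$.

Let $P_j=\sum_{i\le j}p_i([K])$, and let $p'_{jk}$ be the length of $[P_{j-1},P_j]\cap[k-1,k]$. Then $p'\in\cP$ has the same row sums as $p$. For each $b$, choose an item $j_b$ with $P_{j_b-1}\le b\le P_{j_b}$. Summation by parts gives
\[
\ip\mu{p'-p}=\sum_b\sum_j\big(\delta_j(b)-\delta_{j_b}(b)\big)\big(p'_j([b+1,K])-p_j([b+1,K])\big).
\]
Here we may subtract $\delta_{j_b}(b)$ because $p$ and $p'$ have equal column sums. For $j>j_b$, the first factor is nonnegative and the second equals $p_j([1,b])$. For $j<j_b$, the first factor is nonpositive and the second equals $-p_j([b+1,K])$. Hence
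\[
\Delta(p)\ge\ip\mu{p'-p}\ge\sum_{j,b}|\delta_j(b)-\delta_{j_b}(b)|\,m_j(b).
\]
Let $v$ be a curve with increments $\delta_{j_b}(b)$, and put $o_j(I)=\osc_I(\mu_j-v)$. This is at most the sum of $|\delta_j(b)-\delta_{j_b}(b)|$ over $b$ with $b,b+1\in I$. The definition of a thin interval now gives
\begin{equation}\label{eq:osc}
\sum_I\sum_{j\in V_I}p_j(I)\,o_j(I)\le\Delta(p)/8.
\end{equation}

\emph{Part (i).}
On each box $V_I\times I$, the matrix $p-q$ has zero row and column sums. So $|\ip\mu{p-q}|$ is at most the left side of \eqref{eq:osc}.

\emph{Part (ii).}
Let $(j,k)\in V_I\times J$. The distributions $\kappa^-$ and $\kappa^+$ are supported weakly before and weakly after $k$. Since $\mu_j-\mu_i$ is monotone,
\[
0\le\max_\pm\ip{\kappa^\pm}{\mu_j-\mu_i}-(\mu_{jk}-\mu_{ik})\le o_j(I)+o_i(I).
\]
Averaging over $i$ with weights $r_i/Z$ gives
\[
0\le\Gamma_{jk}(\mu)-\mu_{jk}\le o_j(I)+\sum_ir_io_i(I)/Z.
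\]
The $p$-weighted sum of the right side over $V_I\times J$ is $2\sum_jr_jo_j(I)$. Sum over $J$ and $I$ and apply \eqref{eq:osc}.

\emph{Part (iii).}
If $I$ is not thin for $j$, then $8p_j(I)$ exceeds the mass of row $j$ before $I$ or its mass after $I$. So either the prefix mass or the suffix mass grows by a factor of at least $9/8$ across $I$. These masses lie in $[p_0,1]$ when they are positive. Each generation therefore has $O(\log(NT))$ intervals that are not thin, and $j$ has $O(\log^2(NT))$ maximal thin intervals.

A box $V_I\times J$ contributes $2|J|+|V_I|$ to $\ip pw$, and each $I$ has $O(\log(NT))$ runs. Hence $\ip pw\le2KD+O(N\log^3(NT))\le N\ell^3$.

\emph{Part (iv).}
Let $e=\hat\mu-\mu$. On a box $V_I\times J$, put
\[
\alpha_j=\max_\pm|\ip{\kappa^\pm}{e_j}|,\qquad
\bar\alpha=\sum_i\frac{r_i}Z\alpha_i,\qquad
\beta_k=\Big|\sum_i\frac{r_i}Ze_{ik}\Big|.
\]
By the arithmetic--geometric mean inequality,
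\[
|\Gamma_{jk}(\hat\mu)-\Gamma_{jk}(\mu)|\le\beta_k+\alpha_j+\bar\alpha
\le\frac{w_{jk}}\gamma+\frac\gamma4\Big(c_k\beta_k^2+r_j\alpha_j^2+\frac{Z\bar\alpha^2}{|J|}\Big).
\]
Multiply by $\pi_{jk}$ and sum over the box. The row and column sums of $\pi$ are at most one, and its mass on the box is at most $|J|$. By Jensen's inequality, the last term contributes at most
\[
\frac\gamma4\Big(\sum_{k\in J}c_k\beta_k^2+2\sum_jr_j\alpha_j^2\Big)
\le\frac\gamma2\ip{r\otimes(\kappa^-+\kappa^0+\kappa^+)}{e^2}.
\]
Summing over $J$ and $I$, and using that $q$ dominates \eqref{eq:design}, proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:pers}}

Fix a round, let $\mu=\mu(X_t)$, and let $\sigma^*$ be an optimal list. Put $\eta^a=\gamma\ell\ip{q^a}{(\hat\mu_t-\mu)^2}$. Parts (ii) and (iv) of Lemma~\ref{lem:design} give
\[
\ip\mu{\sigma^*}\le\ip{\Gamma^a(\mu)}{\sigma^*}\le\ip{g^a}{\sigma^*}+\eta^a.
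\]
Since $\pi^a\le2p^a$, parts (ii)--(iv) also give
\[
\ip{g^a}{\pi^a}\le\ip{\Gamma^a(\mu)}{\pi^a}+\frac{2\ip{w^a}{\pi^a}}\gamma+\eta^a
\le\ip\mu{\pi^a}+\frac{\Delta(p^a)}2+\frac{4N\ell^3}\gamma+\eta^a.
\]
Write a bar for the average over $a$. Combine the two displays with \eqref{eq:ogd}, and use $\Delta(p^a)\le\Delta(\pi^a)+1/T$. Since $\Delta$ is affine, we get
\[
\Delta(\bar p)\le\frac{\Delta(\bar p)}2+\frac{4N\ell^3}\gamma+2\bar\eta+\frac2T.
\]
By part (i), the point played satisfies $\Delta(\bar q)\le16N\ell^3/\gamma+8\bar\eta+8/T$. The list $\sigma_t$ has conditional mean $\bar q$, so Assumption~\ref{ass:oracle} bounds the expected sum of $\bar\eta$ over all rounds by $\gamma\ell\cE$. Therefore
\[
\E R_T\le\frac{16NT\ell^3}\gamma+8\gamma\ell\cE+8=24\ell^2\sqrt{NT\cE}+8.
\]
Each of the $L$ inner steps consists of the explicit construction of Section~\ref{sec:design} and a projection onto $\cP$, so the running time is polynomial. \qed

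\begin{remark}\label{rem:generic}
For an arbitrary matrix $\mu$, Lemma~\ref{lem:design} holds with $q=p$, $\Gamma(\mu)=\mu$ and $w_{jk}=1/p_{jk}$, except that the bound in (iii) becomes $NK$. The same proof then recovers the rate $\tilde O(\sqrt{NKT\cE})$ of \citet{qin26} under Assumption~\ref{ass:oracle}.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}

All four bounds use one construction. Fix integers $n\ge A\ge2$ and put $h=\frac14\sqrt{A/n}$. In the \emph{base matrix}, the first $K$ items have mean $1/2$ everywhere. The other $N-K$ items, called \emph{challengers}, have mean $1/2-h$ everywhere. Outcomes are independent Bernoulli variables.

We choose $G$ disjoint \emph{regions} of challenger cells and a prior with the following property. Conditionally on the other regions, a region is unchanged with probability $1/2$. Otherwise, one of $A'\ge A$ disjoint \emph{candidate} sets in the region is chosen uniformly, and its means are raised to $1/2+h$. Each candidate lies in a single row, so it is displayed at most once per round.

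We first bound the expected reward above $1/2$ per displayed cell that an algorithm collects from one region in $n$ rounds. Condition on the other regions. Let $n_a$ be the expected number of displays of candidate $a$ when the region is unchanged, and let $\bar n=\sum_an_a$. Since $h\le1/4$,
\[
8h^2\le\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\mp h)\,\|\,\mathrm{Ber}(\tfrac12\pm h)\big)\le16h^2.
\]
By the chain rule and Pinsker's inequality, the expected number of displays of $a$ when it is raised is at most $n_a+n\sqrt{8h^2n_a}$. Averaging over $a$, the expected excess reward from the region is at most
\[
\frac h2\Big(\frac{\bar n}A+n\sqrt{\frac{8h^2\bar n}A}-\bar n\Big)
\le\frac h2\Big(n\sqrt{\frac{8h^2\bar n}A}-\frac{\bar n}2\Big)
\le\frac{2h^3n^2}A=\frac{hn}8.
\]
Cells outside the regions have no positive excess. In each case below, one list can display all the raised candidates and fill its other positions with the first $K$ items. Its expected excess is $Ghn/2$. The expected regret under the prior is therefore at least
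\begin{equation}\label{eq:lb}
\tfrac38Ghn=\tfrac3{32}G\sqrt{An}.
\end{equation}

\emph{Part (a).}
Take $n=T$ and $G=K$. For $\cM_0$, each region consists of $A=\lfloor(N-K)/K\rfloor\ge N/(2K)$ challenger rows. The candidates are whole rows, and the regions are independent. All curves are constant, and \eqref{eq:lb} is $\Omega(\sqrt{NKT})$.

For $\cM_2$, each region consists of the challenger cells of one column. Activate each column independently with probability $1/2$. Assign distinct challengers uniformly at random to the active columns, and raise those cells. Given the other columns, a column is active with probability $1/2$, and its challenger is uniform among at least $A=N-2K+1\ge N/3$ unused ones. Each curve is constant apart from at most one raised cell, so every difference has at most two turning points. Now \eqref{eq:lb} is $\Omega(K\sqrt{NT})$.

\emph{Part (b).}
Use $d=\lfloor\cE/\lambda\rfloor$ contexts, each shown for $n=\lfloor T/d\rfloor\ge NK$ rounds. Any remaining rounds use an extra context with a known constant matrix. Give each of the $d$ contexts an independent instance with $G=1$.

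For $s=0$, the candidates are the $A=N-K$ challenger rows. For $s=1$, they are the $A=(N-K)K$ challenger cells. In the second case at most one cell is raised, so every difference has at most one turning point. Summing \eqref{eq:lb} over the contexts gives regret
\[
\Omega(d\sqrt{An})=\Omega\big(\sqrt{NK^sT\cE/\lambda}\big).
\]

It remains to supply the oracle. In each context and for each candidate, it tracks the likelihood ratio of mean $1/2+h$ against mean $1/2-h$. It predicts the base matrix until some ratio first reaches $AT$. From then on, it predicts the base matrix with that candidate raised, breaking ties arbitrarily.

The ratio of an unraised candidate is a nonnegative martingale that starts at one. By the maximal inequality and a union bound, a wrong candidate is chosen with probability at most $1/T$. The squared error per round is always at most $8h^2\le1/2$, so this event contributes at most $1/2$. By Wald's identity, the raised candidate, if there is one, is displayed at most $\log(3AT)/(8h^2)$ times in expectation before the oracle switches. Each such display has squared error $4h^2$. The expected error per context is thus at most $\lambda$, and the total is at most $d\lambda\le\cE$. The oracle uses only past observations, so it gives the algorithm no extra information. \qed

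\section{Supporting Lemmas}

\begin{lemma}[Estimating an average]\label{lem:ips}
Let $\omega$ be a probability distribution on the cells of one row or one column, and let $q\in\cP$ satisfy $q\ge\vartheta\omega$ for some $\vartheta>0$. Play $q$ for $\tau$ rounds in the fixed population setting. Then, for $0<\eps\le1$, the estimate
\[
\frac1\tau\sum_{t}\ \sum_{(j,k):\,\omega_{jk}>0}\frac{\omega_{jk}}{q_{jk}}\,\sigma_{t,jk}Y_{t,j,k}
\]
is within $\eps$ of $\ip\omega\mu$ with probability at least $1-2\exp(-\tau\vartheta\eps^2/3)$.
\end{lemma}

\begin{proof}
A list contains at most one cell in the support of $\omega$. So the term for round $t$ lies in $[0,1/\vartheta]$. Its conditional mean is $\ip\omega\mu\le1$, and hence its conditional variance is at most $1/\vartheta$. The inequality of \citet{freedman75} states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by more than $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Take $b=1/\vartheta$, $V=\tau/\vartheta$ and $x=\tau\eps$.
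\end{proof}

\begin{lemma}[\citealp{csiszar75}]\label{lem:ent}
Let $y^*$ maximize the entropy $H$ over a compact convex set of distributions on a finite set. Then every $y$ in that set satisfies $\mathrm{KL}(y\,\|\,y^*)\le H(y^*)-H(y)$.
\end{lemma}

\begin{lemma}[\citealp{zinkevich03}]\label{lem:ogd}
Consider projected online gradient ascent on a compact convex set of Euclidean diameter at most $d_0$. Let the vectors $g^1,\dots,g^L$ have norm at most $G_0$; they may depend on the iterates. With step size $d_0/(G_0\sqrt L)$, the iterates satisfy $\sum_a\ip{g^a}{\pi-\pi^a}\le d_0G_0\sqrt L$ for every $\pi$ in the set.
\end{lemma}

\end{document}
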